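# How Many Modes Can Gaussian Alpha-Divergence Variational Inference Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpha-divergences of order $\alpha\in(0,1)$ are used in Variational Inference to make the approximation cover several modes of the target. We determine how many modes a local minimizer over full-covariance Gaussians can cover. For separated Gaussian mixtures with common covariance and affinely independent means, the maximum is exactly $\lfloor 2/\alpha\rfloor$. The upper bound holds beyond a separation that depends only on $\alpha$, whatever the dimension, the weights and the number $k$ of components. For equal weights, non-integer $2/\alpha$ and separation at least $C_\alpha k^{1/4}$, there are exactly $\sum_{j=1}^{\lfloor 2/\alpha\rfloor}\binom kj$ local minimizers. We identify them and their local convergence rates, and show that the exponent $1/4$ is optimal. For arbitrary configurations and general component shapes, covering well-separated modes that span $r$ dimensions requires covering at least $1+\alpha r(r+1)/2$ of them. The leading constant is sharp for every $\alpha$.

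## 1 Introduction

Variational Inference replaces a target density $p$ by a tractable density $q$ chosen to minimize a divergence. The alpha-divergences [11, 12] interpolate between the exclusive Kullback-Leibler divergence ($\alpha\to1$), which tends to select one mode, and the inclusive one ($\alpha\to0$), which spreads $q$ over the target. Lowering $\alpha$ is therefore a standard remedy for missed modes. We ask how many modes a given $\alpha$ can cover.

The question concerns local minimizers. Bertholom, Douc and Roueff [3] prove geometric convergence of the monotonic algorithm of [7] under a covariance condition on its fixed points. In their mixture experiment the objective has three local minima, and the algorithms settle in one that is not global. Our starting point is that, for a Gaussian family, their covariance condition bounds fourth moments. A distribution concentrated near few points that span many dimensions cannot satisfy such a bound.

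Section 2 makes this observation precise and shows that the algorithm almost always converges to a point where the bound holds. In Section 3, we prove that such a point covers at most $2/\alpha$ affinely independent modes. Section 4 counts the local minimizers and establishes the sharpness of these results. Section 5 treats arbitrary configurations and non-Gaussian components. Proofs are in Appendix B.

**Related work** Minka [12] discusses the passage from mass-covering to mode-seeking, and Li and Farnia [10] characterize mode-seeking $f$-divergences. The closest work is [13], which studies *global* Gaussian minimizers of the Rényi divergence. For separated mixtures, it shows that the number of directions in which they are broad is governed by $\alpha$ times the logarithm of the separation. We keep $\alpha$ fixed and describe all *local* minimizers, for which the limit on coverage does not depend on the separation. Mode collapse under the exclusive divergence is analyzed in [14], and local optima of mixture likelihoods in [6]. The first part of Lemma 1 is the rank-trace argument behind the Welch bound [15]. Lemma 2 adapts the translation argument showing that the score of a log-smooth density is sub-Gaussian (see [2]). Our extremal configurations come from Kerdock codes [4].

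## 2 Stable fixed points of monotonic alpha-divergence minimization

**The objective.** Fix $\alpha\in(0,1)$ and set $\beta=1-\alpha$. For a probability density $p$ on $\mathbb R^d$ and a nondegenerate Gaussian $q=\mathcal N(m,\Sigma)$, define
$$\ell(q)=\int q^\alpha p^\beta,\qquad \check\varphi_q=\frac{q^\alpha p^\beta}{\ell(q)},\qquad D_\alpha(q\,\|\,p)=\frac{1-\ell(q)}{\alpha\beta}.$$
Local minimizers always refer to $D_\alpha(\cdot\,\|\,p)$ on this family.

**The algorithm.** With $S(y)=(y,yy^\top)$ and a gain $\gamma\in(0,1]$, the exact algorithm of [3, 7] is
$$\mathbb E_{q_{t+1}}[S]=\gamma\,\mathbb E_{\check\varphi_{q_t}}[S]+(1-\gamma)\,\mathbb E_{q_t}[S].\tag{1}$$
Its fixed points are the critical points of $\ell$, namely the $q$ with the same mean and covariance as $\check\varphi_q$.

**Stability.** Let $U$ be a random vector with finite fourth moments, and let $G$ be Gaussian with the same mean and covariance. Denote by $\Lambda(U)$ the least constant such that
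$$\operatorname{Var}f(U)\le\Lambda(U)\operatorname{Var}f(G)\quad\text{for all polynomials } f \text{ of degree at most }2.$$
We use the same notation for the law of $U$. At a fixed point, set $\rho(q)=\alpha\Lambda(\check\varphi_q)$. This is the spectral radius of $\alpha\operatorname{Cov}_q(S)^{-1}\operatorname{Cov}_{\check\varphi_q}(S)$, and the local convergence rate of (1) is $1-\gamma(1-\rho(q))$ [3, Proposition 1].

We call a fixed point *stable* if $\rho(q)\le1$, and *strictly stable* if $\rho(q)<1$. The latter is the inequality in condition (H3) of [3]. Every local minimizer is stable, and every strictly stable fixed point is a strict local minimizer. Standard tools show that only stable points matter for the algorithm.

**Proposition 1.** *For every density $p$ and every $\gamma\in(0,1]$, the sequence (1) converges to a fixed point. For Lebesgue-almost every initial parameter, the limit is stable.*

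The following lemma is the source of all our bounds.

**Lemma 1.** *Let $U$ take $n$ values with probabilities $\omega_1,\dots,\omega_n>0$, and let $r\ge1$ be the dimension of their affine hull. Then*
$$\Lambda(U)\ge\frac{r(r+1)}{2(n-1)}.\tag{2}$$
*If the values are affinely independent, this reads $\Lambda(U)\ge n/2$, and more precisely*
$$\Lambda(U)=\max_{z\neq0,\ \sum z_i=0}\ \frac{\sum_i z_i^2/(2\omega_i^2)}{\sum_i z_i^2/\omega_i}.\tag{3}$$

## 3 The number of covered modes

Given $q=\mathcal N(m,\Sigma)$ and a mode centered at $x_i$, write $u_i=\Sigma^{-1/2}(x_i-m)$. The mode lies $|u_i|$ standard deviations from the center of $q$.

**Assumption (A1)** (Target). We have $p=\sum_{i=1}^k\pi_i\,\mathcal N(x_i,I_d)$, with $k\ge2$, positive weights, and
$$\Delta:=\min_i\operatorname{dist}\big(x_i,\operatorname{aff}\{x_j:j\ne i\}\big)>0.$$

**Theorem 1** (Coverage bound). *There is $\Delta_\alpha<\infty$, depending only on $\alpha$, with the following property. If (A1) holds with $\Delta\ge\Delta_\alpha$, then every stable fixed point $q$ has a unique set of indices $J(q)$ such that*
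$$|u_i|\le\frac{21}{\beta\sqrt\alpha}\quad\text{for } i\in J(q),\qquad |u_i|\ge\frac{\beta\Delta}{8}\quad\text{for } i\notin J(q).$$
*Moreover, $\Sigma\succeq I$ and*
$$|J(q)|\le 2/\alpha .$$

We say that $q$ *covers* the modes in $J(q)$. The others are missed in a strong sense: cutting by a half-space gives $\int\min\{q,\mathcal N(x_i,I)\}\le e^{-|u_i|^2/8}$. Thus the Hellinger distance ($\alpha=1/2$) covers at most four modes, and any $\alpha>2/3$ covers at most two. By Proposition 1, this applies to the limit of (1) from almost every initialization, however broad.

Let us comment on (A1). The problem is affinely invariant, so $I_d$ may be replaced by any common covariance. Affine independence is generic when $k\le d+1$, and $\Delta$ is the smallest altitude of the simplex of means. Since $\Delta_\alpha$ does not grow with $k$, the theorem also applies when $k$ is too large for a sample to be reliably assigned to its component.

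## 4 The landscape for equal weights

### 4.1 Counting the local minimizers

**Assumption (A2)** (Weights). We have $\pi_i=1/k$ for all $i$.

For a nonempty set of indices $J$, let $\bar x_J$ and $C_J$ be the mean and covariance of the uniform law on $\{x_i:i\in J\}$. Set $q_J=\mathcal N(\bar x_J,I+C_J)$.

**Theorem 2** (Classification). *There is $C_\alpha<\infty$, depending only on $\alpha$, such that the following hold under (A1) and (A2) whenever $\Delta\ge C_\alpha k^{1/4}$.*

*(i) Every stable fixed point covers at least one mode.*

*(ii) For each $J$ with $1\le|J|<2/\alpha$, exactly one stable fixed point $q^\star_J$ satisfies $J(q_J^\star)=J$. It is strictly stable.*

*In particular, if $2/\alpha$ is not an integer, the number of local minimizers is*
$$\sum_{j=1}^{\lfloor2/\alpha\rfloor}\binom kj .$$
*As $\Delta^4/k\to\infty$, uniformly in the dimension, the means and $J$,*
$$D_{\rm KL}(q_J^\star\,\|\,q_J)\to0\qquad\text{and}\qquad\rho(q_J^\star)\to\alpha\max\{1,|J|/2\}.$$

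No symmetry of the means is assumed. For $k=2$ there are three local minimizers, one on each mode and one across both. The last formula shows that convergence slows down as the number of covered modes approaches $2/\alpha$.

### 4.2 Sharpness

**Theorem 3** (Regular simplex). *Assume (A1) and (A2), and let the $x_i$ form a regular simplex centered at the origin of $\mathbb R^{k-1}$. There is a fixed point of the form $q=\mathcal N(0,sI)$, and any such fixed point satisfies the following.*

*(i) If $k$ is fixed and $\Delta\to\infty$, then $|u_i|\to\sqrt{k-1}$ for all $i$. For large $\Delta$, $q$ is strictly stable if $k\le2/\alpha$, and is not stable otherwise.*

*(ii) If $k\to\infty$ and $\Delta^4/k\to\tau\in(0,\infty)$, then $|u_i|/\Delta\to1$ and*
$$\rho(q)\to\alpha\,(1+\beta^4\tau/2).$$

By (i), the value $\lfloor2/\alpha\rfloor$ is attained for every $\alpha$, even when $2/\alpha$ is an integer. By (ii), if $\tau<2/(\alpha\beta^3)$ there is eventually a strict local minimizer that covers no mode at all. Hence the exponent $1/4$ in Theorem 2 cannot be lowered. This minimizer is reminiscent of the extra mode that a mixture density can have at the center of a simplex [5].

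## 5 Arbitrary configurations and shapes

We now fix the centers and let the components shrink, which is equivalent to increasing their separation.

**Assumption (A3)** (General mixture). The target is $p_\varepsilon(y)=\sum_{i=1}^k\pi_i\varepsilon^{-d}f_i((y-x_i)/\varepsilon)$. The $x_i$ are distinct, the $\pi_i$ are positive, and the $f_i$ are probability densities with $\int f_i^\beta<\infty$.

Consider Gaussians $\mathcal N(m_\varepsilon,\Sigma_\varepsilon)$ along a sequence $\varepsilon\to0$, and let $Z_i\sim f_i$. Mode $i$ is *covered* if $\Sigma_\varepsilon^{-1/2}(x_i+\varepsilon Z_i-m_\varepsilon)$ is tight. It is *missed* if the norm of this vector tends to infinity in probability.

**Theorem 4** (General coverage bound). *Assume (A3), and take stable fixed points along a sequence $\varepsilon\to0$. Along a subsequence, every mode is covered or missed. For any such subsequence, if $n\ge1$ modes are covered and their centers have an affine hull of dimension $r$, then*
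$$n\ge1+\alpha\,\frac{r(r+1)}2.\tag{4}$$

Suppose that the centers are in general position, meaning that any $d+1$ or fewer are affinely independent. Then $r=\min\{n-1,d\}$, and (4) leaves only two possibilities:
$$n\le\frac2\alpha\qquad\text{or}\qquad n\ge1+\alpha\,\frac{d(d+1)}2 .$$
For instance, with $\alpha=1/2$ and $d=100$, no local minimizer covers between $5$ and $2525$ modes. The second possibility does occur, with the stated leading constant.

**Theorem 5** (Sharpness). *Let $d=4^a-1$ for an integer $a\ge1$, and set*
$$k=(d+1)\big(\lfloor\alpha(d+1)/2\rfloor+1\big)=\alpha\,\frac{d(d+1)}2+O(d).$$
*There are $k$ centers in general position in $\mathbb R^d$ with the following property. For equal weights and any common shape satisfying (A3), there are strictly stable fixed points, for all small $\varepsilon$, that cover all $k$ modes as $\varepsilon\to0$.*

**Remark.** Lemma 1 also applies to robust estimation. After rescaling $\Sigma$, the Gaussian gamma-divergence estimator [8] with exponent $\alpha/\beta$ locally maximizes $\sum_{i=1}^nq(x_i)^\alpha$, where the $x_i$ are the data. By (2) and (6) below, this function has no local maximum when $n<1+\alpha d(d+1)/2$, whatever the data.

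## 6 Conclusion

For a full-covariance Gaussian family and well-separated modes in general position, a local minimizer of the alpha-divergence covers either at most $2/\alpha$ modes or more than $\alpha d^2/2$. For equally weighted, affinely independent Gaussian modes, every set of fewer than $2/\alpha$ modes carries exactly one local minimizer. Our constants $\Delta_\alpha$ and $C_\alpha$ come from compactness arguments and are not explicit. We have not determined which local minimizer the sample-based algorithms of [3] select.

## A Table of notation

Below, $q=\mathcal N(m,\Sigma)$ and $Y\sim\check\varphi_q$.

| Symbol | Description | Expression |
|---|---|---|
| $K$ | Precision of $q$ | $\Sigma^{-1}$ |
| $H$ | Precision of a tilted Gaussian component | $\alpha K+\beta I$ |
| $P$ | Standardized tilted law | law of $\Sigma^{-1/2}(Y-m)$ |
| $p_i$ | Weighted $i$-th component | $p=\sum_ip_i$ |
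| $\iota$ | Label of $Y$ | $\mathbb P(\iota=i\mid Y)=p_i(Y)/p(Y)$ |
| $w_i$ | Tilted weight | $\mathbb P(\iota=i)$ |
| $\Phi(u)$ | Standardized sufficient statistic | $\big(u,(uu^\top-I)/\sqrt2\big)$ |

## B Proofs

**Preliminaries.** Equip symmetric matrices with the Frobenius inner product. Under $\mathcal N(0,I)$, the statistic $\Phi$ is centered with identity covariance. Hence, if $U$ is isotropic (centered with identity covariance), then $\mathbb E\Phi(U)=0$ and $\Lambda(U)=\|\operatorname{Cov}\Phi(U)\|_{\rm op}$.

Given $q$, parameterize the Gaussians by $q_\theta(y)\propto q(y)\exp\langle\theta,\Phi(\Sigma^{-1/2}(y-m))\rangle$. This is an affine change of the natural parameter, and
$$\Psi(\theta):=\log\frac{\ell(q_\theta)}{\ell(q)}=\log\mathbb E_Pe^{\alpha\langle\theta,\Phi\rangle}-\alpha\log\mathbb E_{\mathcal N(0,I)}e^{\langle\theta,\Phi\rangle}.\tag{5}$$
This function is analytic, with
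$$\nabla\Psi(0)=\alpha\,\mathbb E_P\Phi,\qquad\nabla^2\Psi(0)=\alpha\,(\alpha\operatorname{Cov}_P\Phi-I).\tag{6}$$
This proves the relations between stability and local minimality stated in Section 2. The formulas remain valid when $p^\beta(y)\,dy$ is replaced by a finite measure.

We use three properties of $\Lambda$. Set $\kappa=(3/\alpha)^{1/4}$.

**(F1)** Affine maps do not increase $\Lambda$. This is immediate from the definition.

**(F2)** If $\Lambda(U)\le1/\alpha$ and $b$ is affine, then $\|b(U)\|_4\le\kappa\|b(U)\|_2$. Indeed, $\operatorname{Var}(b(G)^2)\le2(\mathbb Eb(G)^2)^2$, so $\mathbb Eb(U)^4\le(1+2/\alpha)(\mathbb Eb(U)^2)^2$.

**(F3)** Suppose that $U_j\to U$ in law, with bounded second moments and $\Lambda(U_j)\le1/\alpha$. Then the means and covariances converge, and $\Lambda(U)\le1/\alpha$. The first claim follows from (F2) and uniform integrability, and the second from Fatou's lemma.

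**Proof of Lemma 1.** We may take $U$ isotropic in $\mathbb R^r$, with values $v_i$. We have
$$2\langle\Phi(u),\Phi(v)\rangle=(1+\langle u,v\rangle)^2-|u|^2-|v|^2+r-1.\tag{7}$$
The operator $\operatorname{Cov}\Phi(U)$ has rank at most $n-1$ and trace $(\mathbb E|U|^4+r)/2\ge r(r+1)/2$. This gives (2).

If $n=r+1$, the square matrix with rows $\sqrt{\omega_i}\,(1,v_i^\top)$ is orthogonal. Therefore
$$1+\langle v_i,v_j\rangle=\delta_{ij}/\omega_i.\tag{8}$$
The top eigenvalue of $\operatorname{Cov}\Phi(U)$ is the maximum of $|\sum z_i\Phi(v_i)|^2/\sum(z_i^2/\omega_i)$. Since $\sum\omega_i\Phi(v_i)=0$, we may restrict to $\sum z_i=0$. By (7) and (8), the numerator is then $\sum z_i^2/(2\omega_i^2)$. □

**Proof of Proposition 1.** For any Borel set $A$, Hölder's inequality gives $\ell(q)\le q(A)^\alpha+p(A^c)^\beta$. If $|m|+\|\Sigma\|\to\infty$, take for $A$ a large fixed ball. If $\lambda_{\min}(\Sigma)\to0$, take for $A^c$ a slab of vanishing width that carries almost all of $q$. In both cases we obtain $\ell(q)\to0$. So the sets $\{\ell\ge c\}$, $c>0$, are compact.

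Let $\eta_t$ be the natural parameter of $q_t$. By Jensen's inequality and (1),
$$\log\frac{\ell(q_{t+1})}{\ell(q_t)}\ge\alpha\,\mathbb E_{\check\varphi_{q_t}}\log\frac{q_{t+1}}{q_t}\ge\alpha D_{\rm KL}(q_{t+1}\|q_t).$$
Thus the iterates stay in a compact set. On that set, the right-hand side is at least $c|\eta_{t+1}-\eta_t|^2$. Also $\nabla\log\ell(\eta_t)=\frac\alpha\gamma(\mathbb E_{q_{t+1}}S-\mathbb E_{q_t}S)$ has norm at most $C|\eta_{t+1}-\eta_t|$. For an analytic objective, a precompact sequence satisfying these two inequalities converges [1, Theorem 3.2, whose proof is local]. The limit is a fixed point by continuity.

The update $q\mapsto q'$ maps the parameter space to itself. Its Jacobian is
$$\operatorname{Cov}_{q'}(S)^{-1}\big[\gamma\alpha\operatorname{Cov}_{\check\varphi_q}(S)+(1-\gamma)\operatorname{Cov}_q(S)\big],$$
which is invertible. At a fixed point, its spectral radius is $1-\gamma+\gamma\rho(q)$. For a $C^1$ self-map with everywhere invertible Jacobian, the points converging to fixed points of spectral radius above one form a null set [9, Theorem 2]. □

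### B.1 Proof of Theorem 1

Although $\check\varphi_q$ is not a Gaussian mixture, a suitable affine image of it is a center plus sub-Gaussian noise.

**Lemma 2.** *Assume (A1), and let $q$ be a fixed point. Then $\Sigma\succeq I$, so that $\beta I\preceq H\preceq I$. Define*
$$X=m+\beta^{-1}H(Y-m),\qquad W=X-x_\iota.$$
*Then $\|\langle v,W\rangle\|_4\le2|v|/\beta$ for all $v\in\mathbb R^d$.*

*Proof.* Translate so that $m=0$. Then
$$\check\varphi_q(y)\propto e^{-y^\top Hy/2}\zeta(y)^\beta,\qquad\zeta(y)=\sum_i\pi_ie^{\langle x_i,y\rangle-|x_i|^2/2}.$$
As $\log\zeta$ is convex, the Cramér-Rao inequality gives $K\preceq\mathbb E[-\nabla^2\log\check\varphi_q(Y)]\preceq\alpha K+\beta I$. Hence $K\preceq I$.

For $t\in\mathbb R^d$, we have $\mathbb E[e^{\langle t,W\rangle}\mid Y=y]=e^{t^\top Hy/\beta}\zeta(y-t)/\zeta(y)$. Raising this to the power $\beta$ gives $e^{t^\top Ht/2}\check\varphi_q(y-t)/\check\varphi_q(y)$. Integrating, we obtain
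$$\mathbb E\Big[\mathbb E[e^{\langle t,W\rangle}\mid Y]^\beta\Big]=e^{t^\top Ht/2}\le e^{|t|^2/2}.$$
For a unit vector $v$ and $s>0$, take $t=\beta sv$. The conditional Markov inequality yields
$$\mathbb P(\langle v,W\rangle\ge s)\le\mathbb E\big[\mathbb P(\langle v,W\rangle\ge s\mid Y)^\beta\big]\le e^{-\beta^2s^2/2}.$$
Therefore $\mathbb E\langle v,W\rangle^4\le\int_0^\infty8s^3e^{-\beta^2s^2/2}\,ds=16/\beta^4$. □

**Proof of Theorem 1.** By the definition of $\Delta$, there are affine functions $\lambda_i$ with $\lambda_i(x_j)=\delta_{ij}$ and $|\nabla\lambda_i|\le1/\Delta$. Put $b_i=\lambda_i(X)$ and $\sigma=2/(\beta\Delta)$. Lemma 2 gives
$$\|b_i-\mathbb 1\{\iota=i\}\|_4\le\sigma.\tag{9}$$

*Step 1: a gap in the weights.* Since $b_i$ is affine in $Y$, (F2) and (9) give
$$w_i^{1/4}\le\|b_i\|_4+\sigma\le\kappa(w_i^{1/2}+\sigma)+\sigma.$$
Define $J=\{i:w_i>\alpha/48\}$. For $i\notin J$ we have $\kappa w_i^{1/4}\le1/2$, and so
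$$w_i\le(4\kappa\sigma)^4.\tag{10}$$

*Step 2: distances.* Since $H$ commutes with $\Sigma$, we have $\mathbb EX=m$ and $\Sigma\preceq\operatorname{Cov}X\preceq\beta^{-2}\Sigma$. Also $u_\iota=\Sigma^{-1/2}(X-m-W)$. Hence, for every unit vector $v$,
$$\sqrt{w_i}\,|\langle v,u_i\rangle|\le\|\langle v,u_\iota\rangle\|_2\le3/\beta.$$
For $i\in J$, this gives $|u_i|\le21/(\beta\sqrt\alpha)$.

For $i\notin J$ and $\Delta_\alpha$ large, (9) and (10) give $\|b_i\|_2\le16\kappa^2\sigma^2+\sigma\le2\sigma\le1/2$. Consequently $\lambda_i(m)=\mathbb Eb_i\le1/2$ and $|\Sigma^{1/2}\nabla\lambda_i|^2\le\operatorname{Var}b_i\le4\sigma^2$. It follows that
$$\tfrac12\le\lambda_i(x_i)-\lambda_i(m)\le2\sigma|u_i|,$$
that is, $|u_i|\ge\beta\Delta/8$. For large $\Delta_\alpha$ the two ranges of $|u_i|$ are disjoint, so they determine $J$.

*Step 3: cardinality.* Let $n=\lfloor2/\alpha\rfloor+1$. If no $\Delta_\alpha$ works, there is a sequence of targets and stable fixed points with $\Delta\to\infty$ and, after relabeling, $\{1,\dots,n\}\subset J$. The dimension, the weights and $k$ may vary along it.

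By (F1), the vectors $(b_1,\dots,b_{n-1})$ have $\Lambda\le1/\alpha$. By (9), they have bounded second moments and converge in law along a subsequence. The limit takes the $n$ affinely independent values $e_1,\dots,e_{n-1},0$, each with probability at least $\alpha/48$. Lemma 1 and (F3) give $n/2\le1/\alpha$, a contradiction. □

### B.2 Proof of Theorem 2

We first compare $P$ with a Gaussian mixture.

**Lemma 3.** *Assume (A1) and (A2), and let $q$ be any Gaussian with $\Sigma\succeq I$. Define the probability law*
$$\tilde P=\sum_i\tilde w_i\,\mathcal N(\mu_i,\Gamma),\qquad\mu_i=\beta H^{-1}u_i,\quad\Gamma=KH^{-1},\quad\tilde w_i\propto e^{-\frac{\alpha\beta}2u_i^\top H^{-1}u_i}.$$
*There is $0\le\xi\le ke^{-\beta^2\Delta^2/8}$ such that $(1-\xi)P\le\tilde P$ and $(1-\xi)w_i\le\tilde w_i$ for all $i$.*

*Proof.* Let $h_i=q^\alpha p_i^\beta$. Completing the square shows that $\sum h_i$, normalized and written in the variable $\Sigma^{-1/2}(y-m)$, is $\tilde P$. Moreover,
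$$0\le\sum_ip_i^\beta-p^\beta\le\sum_ip_i^\beta-\max_ip_i^\beta\le\sum_{i<j}(p_ip_j)^{\beta/2}.\tag{11}$$
Define $\xi$ by $1-\xi=\ell(q)/\sum\int h_i$. Multiplying (11) by $q^\alpha$ gives $(1-\xi)P\le\tilde P$ and
$$\xi\le\sum_{i<j}\sqrt{\tilde w_i\tilde w_j}\;e^{-\beta^2(x_i-x_j)^\top H^{-1}(x_i-x_j)/8}\le ke^{-\beta^2\Delta^2/8}.$$
The last claim follows from $p^\beta p_i/p\le p_i^\beta$. □

In the rest of this subsection we work along a sequence of targets satisfying (A1) and (A2), with $\Delta^4/k\to\infty$. Constants do not vary along the sequence, although $d$ and $k$ may. Note that $ke^{-c\Delta^2}\to0$ for every $c>0$.

**Lemma 4.** *Take Gaussians with $\Sigma\succeq I$ and nonempty sets $J$ of fixed size. Suppose that $|u_i|=O(1)$ on $J$ and $|u_i|\ge c\Delta$ outside $J$. Let $P_J=\sum_{i\in J}\omega_i\,\mathcal N(\mu_i,\Gamma)$, where $\omega_i\propto\tilde w_i$. Then there are $t_0,C>0$ such that, eventually, for every unit $\theta$,*
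$$\mathbb E_Pe^{t_0|f|}+\mathbb E_{P_J}e^{t_0|f|}\le C,\qquad f=\langle\theta,\Phi-\mathbb E_{P_J}\Phi\rangle.$$
*Moreover, $|\mathbb E_P\Phi-\mathbb E_{P_J}\Phi|\to0$, $\|\operatorname{Cov}_P\Phi-\operatorname{Cov}_{P_J}\Phi\|_{\rm op}\to0$, and $\omega_i-w_i\to0$ for $i\in J$.*

*Proof.* We have $\Gamma\preceq I$, $|\mu_i|\le|u_i|$ and $\tilde w_i\le Ce^{-\alpha\beta|u_i|^2/2}$. Under the $i$-th component, $f$ has the law of
$$a+\langle g,Z\rangle+(Z^\top AZ-\operatorname{tr}A),$$
where $Z$ is standard Gaussian, $|a|\le C(1+|u_i|^2)$, $|g|\le C(1+|u_i|)$ and $\|A\|_F\le1$. For the bound on $a$, note that the contribution of $\Gamma-I$ is common to all components and cancels in the centering.

Diagonalizing $A$ and applying the Cauchy-Schwarz inequality gives $\mathbb Ee^{t|f|}\le Ce^{Ct|u_i|^2}$ under this component, for all small $t>0$. Choose $t_0$ with $Ct_0\le\alpha\beta/4$. The components outside $J$ then contribute at most $Cke^{-c'\Delta^2}\to0$ to $\mathbb E_{\tilde P}e^{t_0|f|}$, and those in $J$ contribute $O(1)$.

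With Lemma 3, this proves the exponential bound, the claim on the weights, and $\|P-P_J\|_{\rm TV}\to0$. The first two moments of $f$ under $P$ and $P_J$ therefore differ by $o(1)$, uniformly in $\theta$. □

**Proof of Theorem 2.** By (10), $\sum_{i\notin J(q)}w_i=O(k/\Delta^4)\to0$ for stable fixed points. This proves (i) eventually along the sequence.

Now take sets $J$ of fixed size $n$, with $1\le n<2/\alpha$, and use the parameter $\theta$ of (5) based at $q_J$. We prove two claims.

(a) Some fixed ball $|\theta|\le R$ eventually contains exactly one fixed point. It satisfies $\theta\to0$ and $\rho\to\alpha\max\{1,n/2\}<1$, and its covered set is $J$.

(b) Every sequence of stable fixed points with covered set $J$ satisfies $\theta\to0$.

Since the sequences are arbitrary and $\theta\to0$ implies $D_{\rm KL}\to0$, these claims give the theorem by contradiction, including its uniformity.

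Let $L$ be the direction space of $\operatorname{aff}\{x_i:i\in J\}$, and let $v\in L$ be a unit vector. On that affine hull, $\langle v,y-\bar x_J\rangle=\sum_{i\in J}\langle v,x_i-\bar x_J\rangle\lambda_i(y)$. Differentiating along $v$ gives $\Delta\le\sum_{i\in J}|\langle v,x_i-\bar x_J\rangle|$. Hence
$$C_J\succeq(\Delta/n)^2I\quad\text{on }L.\tag{12}$$

*Proof of (a).* Take $q=q_J$. On $L^\perp$ we have $\Sigma=H=\Gamma=I$, so $|u_i|\ge\Delta$ for $i\notin J$. On $L$, (12) gives $H\to\beta I$ and $\Gamma\to0$. For $i\in J$, both $u_i$ and $\mu_i$ are within $o(1)$ of $C_J^{-1/2}(x_i-\bar x_J)$. These points form a regular simplex by (8), so $\omega_i\to1/n$.

Thus $P_J$ is the law of an independent pair $(V,Z)$, where $Z$ is standard Gaussian on $L^\perp$. After identifying $L$ with $\mathbb R^{n-1}$, the vector $V$ converges with all moments to the uniform law on an isotropic regular simplex.

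The statistic $\Phi(V,Z)$ consists of the blocks $\Phi(V)$, $VZ^\top$ and $\Phi(Z)$. Their means and cross-covariances tend to zero in norm. The last two have covariance $I+o(1)$. If $n\ge2$, the covariance of the first has norm tending to $n/2$, by (3). Lemma 4 now gives
$$\mathbb E_P\Phi\to0,\qquad\|\operatorname{Cov}_P\Phi\|_{\rm op}\to\max\{1,n/2\}.$$

The exponential bound of Lemma 4, and its analogue for $\mathcal N(0,I)$, bound the third derivatives of both terms of (5) uniformly on a fixed ball. By (6), there are $R,c>0$ such that eventually $\nabla^2\Psi\preceq-cI$ on $|\theta|\le R$, while $\nabla\Psi(0)\to0$. So this ball contains exactly one critical point, and it tends to zero.

The Hessians of both terms of (5) change by $o(1)$ between zero and that point, which gives the limit of $\rho$. Its distances $|u_i|$ remain bounded on $J$ and exceed $\Delta/2$ outside $J$. By Theorem 1, its covered set is $J$.

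*Proof of (b).* Let $q$ be stable with $J(q)=J$. By Theorem 1, Lemma 4 applies to $q$, and the $\omega_i$ are bounded away from zero. Matrix errors below are in Frobenius norm. Since $\mathbb E_P\Phi=0$,
$$\sum_{i\in J}\omega_i\mu_i=o(1),\qquad\Gamma+\sum_{i\in J}\omega_i\mu_i\mu_i^\top=I+o(1).$$
Let $\bar x_\omega$ and $C_\omega$ be the mean and covariance of $\sum\omega_i\delta_{x_i}$. Multiply the first relation by the bounded matrix $H/\beta$, and the second by $H/\beta$ on both sides. Using $H-K=\beta(I-K)$, we get
$$K^{1/2}(\bar x_\omega-m)=o(1),\qquad K^{1/2}C_\omega K^{1/2}=(I-K)\Big(I+\frac\alpha\beta K\Big)+o(1).\tag{13}$$

The matrix $K^{1/2}C_\omega K^{1/2}$ is bounded and has rank $n-1$. Since $C_\omega\succeq cC_J$, (12) shows that $n-1$ eigenvalues of $K$ tend to zero. They produce $n-1$ eigenvalues of $(I-K)(I+\frac\alpha\beta K)$ tending to one. By (13) and the Eckart-Young theorem, the sum of squares of its other eigenvalues tends to zero. Hence the other eigenvalues $\lambda$ of $K$ satisfy $\sum(1-\lambda)^2\to0$. It follows that $K(I-K)=o(1)$, and (13) becomes
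$$K^{1/2}(I+C_\omega)K^{1/2}=I+o(1).\tag{14}$$

It remains to show that $\omega$ becomes uniform, for which we may assume $n\ge2$. By (12)–(14) and (8), for $i\in J$,
$$\beta\,u_i^\top H^{-1}u_i=(x_i-m)^\top\Big(\Sigma+\frac\alpha\beta I\Big)^{-1}(x_i-m)=\frac1{\omega_i}-1+o(1).$$
So any limit point $\bar\omega$ of $\omega$ satisfies $\bar\omega_i\propto e^{-\alpha/(2\bar\omega_i)}$. With $t_i=\alpha/(2\bar\omega_i)$, this says that $t_i-\log t_i$ does not depend on $i$. If $t_i\ne t_j$, their logarithmic mean is therefore one, and $t_i+t_j>2$.

On the other hand, (9) shows that $(b_i)_{i\in J}$ converges in law to $\sum\bar\omega_i\delta_{e_i}$ along the same subsequence. This law has $\Lambda\le1/\alpha$ by (F1) and (F3). Taking $z=e_i-e_j$ in (3) gives $t_i^2+t_j^2\le t_i+t_j$, and so $t_i+t_j\le2$. Hence $\bar\omega$ is uniform.

We can now replace $(\bar x_\omega,C_\omega)$ by $(\bar x_J,C_J)$ in (13) and (14), because the $u_i$, $i\in J$, are bounded. In the standardized coordinates of $q_J$, the Gaussian $q$ thus has mean $o(1)$ and covariance $I+o(1)$. This means that $\theta\to0$. □

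### B.3 Proof of Theorem 3

The function $s\mapsto\ell(\mathcal N(0,sI))$ vanishes at $0$ and $\infty$, so it has a maximizer. The symmetry group of the simplex acts irreducibly, so $\check\varphi_q$ is centered with scalar covariance. Stationarity in $s$ then makes $q$ a fixed point.

Take any fixed point of this form. Lemma 2 gives $s\ge1$. Write $x_i=av_i$, where the uniform variable $V$ on the $v_i$ is isotropic. Then $|v_i|^2=k-1$ and $a^2=\Delta^2(k-1)/k^2$. With $h=\alpha/s+\beta\in[\beta,1]$, the law $\tilde P$ of Lemma 3 is that of $\sqrt\nu\,U_t$, where
$$U_t=\sqrt t\,V+\sqrt{1-t}\,Z,\qquad\frac t{1-t}=\frac{\beta^2a^2}h,\qquad\nu=\frac{1+\beta^2a^2/h}{\alpha+\beta s},$$
and $Z$ is an independent standard Gaussian.

By Lemma 3 and the Cauchy-Schwarz inequality, $|\mathbb E_{\tilde P}g-(1-\xi)\mathbb E_Pg|\le(\xi\,\mathbb E_{\tilde P}g^2)^{1/2}$ for every $g\in L^2(\tilde P)$. Apply this to the monomials of degree at most four in $u/\sqrt\nu$. The moments of $U_t$ of order at most eight are bounded by a power of $k$, and $P$ is isotropic. In both regimes of the theorem, we obtain
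$$\nu=1+O(e^{-c\Delta^2}),\qquad\rho(q)=\alpha\Lambda(U_t)+O(e^{-c\Delta^2}).\tag{15}$$

To compute $\Lambda(U_t)$, condition on $V$. For $f=\langle(b,A),\Phi\rangle$,
$$\operatorname{Var}f(U_t)=(1-t)|b|^2+(1-t^2)\|A\|_F^2+\|\sqrt t\,T_1b+t\,T_2A\|_2^2,$$
where $T_1b=\langle b,V\rangle$ and $T_2A=(V^\top AV-\operatorname{tr}A)/\sqrt2$. The map $T_1$ is an isometry onto the centered functions of $V$. On that space, (8) gives $T_2T_2^*=\chi I$ with $\chi=k/2-1$. Hence $\Lambda(U_t)$ is the top eigenvalue of
$$\begin{pmatrix}1&t^{3/2}\sqrt\chi\\t^{3/2}\sqrt\chi&1+(\chi-1)t^2\end{pmatrix}.$$
Equivalently, $\Lambda(U_t)=1+z$, where $z$ is the larger root of
$$z^2-(\chi-1)t^2z-\chi t^3=0.\tag{16}$$

(i) Here $a\to\infty$. From $\nu\to1$ we get $s\sim a^2$, so $|u_i|^2\to k-1$. Also $1-t\asymp\Delta^{-2}$, and $\rho(q)\to\alpha k/2$. This settles the case $k\ne2/\alpha$.

If $k=2/\alpha$, then $\chi>0$. The left-hand side of (16) at $z=\chi t$ equals $\chi^2t^2(1-t)>0$, so $\Lambda(U_t)\le k/2-\chi(1-t)$. By (15), $\rho(q)<1$ for large $\Delta$.

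(ii) Here $a^2\sim\Delta^2/k\to0$. From $\nu\to1$ we get $s\to1$ and $h\to1$, so $|u_i|\sim\Delta$ and $t\sim\beta^2\Delta^2/k$. Therefore $\chi t^2\to\beta^4\tau/2$ and $\chi t^3\to0$. Equations (15) and (16) give the result. □

### B.4 Proofs of Theorems 4 and 5

Inequality (11) holds for any mixture. Under (A3), $\varepsilon^{-\alpha d}\int(p_ip_j)^{\beta/2}$ is the inner product of two fixed $L^2$ functions translated apart by $(x_i-x_j)/\varepsilon$. It tends to zero for $i\ne j$. Hence, uniformly over measurable $\phi$ with $|\phi|\le1$,
$$\varepsilon^{-\alpha d}\int\phi\,p_\varepsilon^\beta=\sum_i\pi_i^\beta\int\phi(x_i+\varepsilon z)f_i(z)^\beta\,dz+o(1).\tag{17}$$

**Proof of Theorem 4.** Put $B=\varepsilon\Sigma^{-1/2}$, so that the standardized $i$-th component is $u_i+BZ_i$. The probability that it lies in a ball of radius $R$ is at most the $f_i$-mass of a slab of width $2R/\|B\|_{\rm op}$. So every mode is missed along any subsequence on which $\|B\|_{\rm op}\to\infty$.

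Otherwise, extract a subsequence on which $B\to B_\infty$, and each $u_i$ either converges to some $u_i^\infty$ or tends to infinity. These two cases give covered and missed modes respectively. Suppose that $n\ge1$ modes are covered.

Apply (17) with $\phi(y)=g(u)e^{-\alpha|u|^2/2}$, where $u=\Sigma^{-1/2}(y-m)$ and $g$ is bounded and continuous. By dominated convergence, the missed modes contribute nothing in the limit, and the limit for $g=1$ is positive. Thus $P$ converges weakly to a law $P_\infty$ carried by the $n$ affine spaces $u_i^\infty+\operatorname{ran}B_\infty$. By (F3), $P_\infty$ is isotropic and $\Lambda(P_\infty)\le1/\alpha$.

Since $B_\infty$ is symmetric, the orthogonal projection of $P_\infty$ on $\ker B_\infty$ has at most $n$ atoms. It is isotropic on that subspace, and has $\Lambda\le1/\alpha$ by (F1). For covered modes $i$ and $j$, we have $B(x_i-x_j)=\varepsilon(u_i-u_j)\to0$. Therefore $\dim\ker B_\infty\ge r$. Inequality (2) gives (4), which is trivial when $r=0$. □

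**Proof of Theorem 5.** Set $D=d+1=4^a$ and $M=\lfloor\alpha D/2\rfloor+1\le D/2$. By [4], $\mathbb R^D$ has $D/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm D^{-1/2}$.

Take one of them as the coordinate basis, and multiply the vectors of $M$ others by $\sqrt D$. Their entries are $\pm1$. After changing signs, they have the form $(1,x_i)$, for $k=MD$ distinct points $x_i\in\{\pm1\}^d$. Each basis yields an isotropic simplex, so the uniform law on all the $x_i$ is isotropic.

By (7), $2\langle\Phi(x_i),\Phi(x_j)\rangle=(1+\langle x_i,x_j\rangle)^2-D$. This vanishes across bases and equals $D^2\delta_{ij}-D$ within a basis. The Gram matrix of the $\Phi(x_i)$ therefore has top eigenvalue $D^2/2$, and the uniform law satisfies
$$\Lambda=\frac{D^2}{2k}=\frac D{2M}<\frac1\alpha.$$

All the $x_i$ have the same norm, so tilting by $\mathcal N(0,I)^\alpha$ leaves the uniform law unchanged. By (6), $\mathcal N(0,I)$ is a nondegenerate local maximizer of $\ell_0(q)=\sum_iq(x_i)^\alpha$. Such a maximizer persists under a small perturbation of the $x_i$ into general position.

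For these centers, apply (17) to $q^\alpha$ and its first two parameter derivatives. It shows that $\varepsilon^{-\alpha d}\ell$ converges to a positive multiple of $\ell_0$ in $C^2$ on compact parameter sets. For small $\varepsilon$, there are thus strictly stable fixed points converging to a nondegenerate Gaussian. They cover every mode. □
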